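\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{maintheorem}{Main Theorem}
\newtheorem{definition}{Definition}

\newcommand{\pb}{\textsc{Pandora's Box}}
\newcommand{\cpb}{\textsc{Contextual Pandora's Box}}
\newcommand{\boxes}{\mathcal{B}}
\newcommand{\dist}{\mathcal{D}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\s}{\sigma}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator{\Fees}{Fees}

\title{Contextual Pandora's Box: A Short Proof}
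\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \cpb{}, a learner repeatedly searches $n$ costly alternatives for a small value, guided by contexts that determine their reservation values. Atsidakou, Caramanis, Gergatsouli, Papadigenopoulos and Tzamos reduced this problem to online regression: an oracle with regret $r(T)$ for a linear-quadratic loss gives a search algorithm with regret $2n\sqrt{Tr(T)}$. We give a short, self-contained proof of their theorem, for the same algorithm and under the same assumptions. The idea is to raise the predictions on the boxes that only the learner opens, and to lower them on the boxes that only the benchmark opens. To first order, this step decreases the regression loss at a rate no smaller than the search regret. The argument needs no auxiliary search instance and does not invoke Weitzman's optimality theorem.
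\end{abstract}

\section{Introduction}

\pb{}, due to \citet{Weit1979}, is the basic model of search with costly information. Each of several boxes hides a random value, which can be inspected for a price. The searcher inspects boxes one at a time, and on stopping pays the smallest value found on top of the prices. When the values are independent with known distributions, the best strategy depends on just one number per box, its \emph{reservation value}.

\citet{ACGPT} ask how to search when the distributions are unknown and change from round to round, as the prices at a collection of shops change with the product being sought. Their learner sees a context for every box, predicts the reservation values by online regression, and searches as if the predictions were correct.

\paragraph{Realizability.}
The only link they assume between a context and a distribution is that the former determines the reservation value of the latter. Under this assumption they prove that good regression implies good search. Their proof has four steps.
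\begin{enumerate}
\item \textbf{An auxiliary instance.} The costs are replaced by ``approximate costs'' for which the predictions are correct, and the two optima are compared using Weitzman's theorem.
\item \textbf{Robustness.} The regret of a round is bounded by the $\ell_1$ error of the approximate costs.
\item \textbf{Quadratic growth.} The squared error of each approximate cost is bounded in terms of the excess regression loss, by an integral representation and two truncation estimates.
\item \textbf{Aggregation.} The Cauchy--Schwarz inequality connects the two measures of error.
\end{enumerate}
The approximate costs appear in neither the algorithm nor the theorem, which suggests a question: \emph{can search regret be compared with regression loss directly?}

\subsection{Our Contribution}

We give such a comparison, and with it a short proof of their result.

\begin{maintheorem}[Informal; \citealp{ACGPT}]
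Regret $r(T)$ for Linear-Quadratic Online Regression implies regret $O(n\sqrt{Tr(T)})$ for \cpb{} with $n$ boxes.
\end{maintheorem}

Suppose that the learner opens the set $\calP$ and the benchmark opens $\calP^*$. In the analysis, we move the vector of predictions by
\[
\eta\,(\bm 1_{\calP}-\bm 1_{\calP^*}).
\]
For every realization of the values, this lowers the regression loss by at least $\eta$ times the learner's excess search cost, minus $n\eta^2/2$. However, the decision to open a box is made without seeing its value. The moved predictions therefore cannot have smaller expected loss than the true reservation values. Summing over the rounds gives $\eta\Regret(T)\le n\,r(T)+nT\eta^2/2$, and it remains to choose $\eta$.

The whole proof consists of one deterministic observation about the stopping rule (Section~\ref{sec:fixed}) and the two tangent bounds for a smooth convex function (Section~\ref{sec:proof}). It relies on no outside result. Since the final inequality is linear in the oracle's regret, it also accounts for the price of feedback in the bandit setting.

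\subsection{Related Work}

The model, the loss, the algorithm and the theorem are those of \citet{ACGPT}, as is the insight that searching with wrong reservation values is optimal for modified costs. Theirs is the only earlier proof of the reduction that we know of. For contextual bandits, a reduction to online regression was given by \citet{FR20}.

Both of our tools are known. Lemma~\ref{lem:fixed} is the deterministic core of the proof of Weitzman's theorem by \citet{KWW16}, which draws on the prevailing charges of \citet{Web92}. We apply it to predicted reservation values, and we borrow from the same proof the use of independence between a box's value and the decision to open it. Bounding a derivative by the progress of one descent step is standard in smooth optimization \citep{Nes04}, and the quadratic growth step above is an instance of that principle. \citet{BGHN23} use such a step to bound the calibration error of a predictor by the amount its loss can be improved. What we add is the direction $\bm 1_{\calP}-\bm 1_{\calP^*}$, which joins the two tools with no intermediate notion of error.

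Later work obtains faster rates in more structured contextual models. \citet{LCWLR25} achieve regret $\widetilde O(nd\sqrt T)$ when $d$-dimensional contexts linearly shift fixed noise distributions. \citet{BCW26} achieve a $\widetilde O(\sqrt T)$ rate for generalized linear reservation values under a curvature condition, through a regret decomposition for optimistic estimates. These results do not cover an arbitrary regression oracle. For other variants of \pb{}, see the survey of \citet{BC23}.

\section{Problem Definition and Notation}

\subsection{Original Pandora's Box Formulation}

There is a set $\boxes$ of $n$ boxes, and box $i$ has an opening cost $c_i>0$ and a hidden value $v_i\in\reals$. A search that opens the nonempty set $\calS\subseteq\boxes$ pays
\[
\cost(\calS)=\min_{i\in\calS}v_i+\sum_{i\in\calS}c_i .
\]
Given any $\bm\s\in\reals^n$, \emph{Weitzman's algorithm} visits the boxes in nondecreasing order of $\s_i$, with ties broken in a fixed way. On reaching box $i$, it stops if it has already seen a value smaller than $\s_i$, and otherwise opens the box. We write $\calP(\bm\s)$ for the set it opens. This set is nonempty, and
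\begin{equation}\label{eq:blind}
\text{whether $i\in\calP(\bm\s)$ is determined by $\bm\s$ and the values $(v_j)_{j\ne i}$.}
\end{equation}
Let $\relu(z)=\max\{z,0\}$. When the values are independent random variables, the \emph{reservation value} $\s_i^*$ is the solution of $\E[\relu(\s_i^*-v_i)]=c_i$. \citet{Weit1979} proved that running the algorithm with $\bm\s^*$ minimizes the expected cost. This explains the benchmark below, but we will not use it.

\subsection{Online Contextual Pandora's Box}

Each round $t\in[T]$ proceeds as follows.
\begin{enumerate}
\item An adversary, who may use the past, picks a distribution $\dist_{t,i}$ and a context $\bm x_{t,i}\in\reals^d$ for every box. The learner is shown only the contexts.
\item The learner chooses a search strategy.
\item Conditionally on everything so far, the values $v_{t,i}\sim\dist_{t,i}$ are drawn independently, and the search is carried out.
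\item The learner sees all the values (\emph{full information}), or only the values of boxes it has paid to open (\emph{bandit}).
\end{enumerate}

\begin{assumption}[Realizability]\label{ass:real}
For a known function $h$ and unknown $\bm w_1^*,\dots,\bm w_n^*$ in a parameter set $W\subseteq\reals^d$, the numbers $\s^*_{t,i}=h(\bm w_i^*,\bm x_{t,i})$ satisfy
\[
\E_{v\sim\dist_{t,i}}\big[\relu(\s^*_{t,i}-v)\big]=c_i\qquad\text{for all $t\in[T]$ and $i\in\boxes$.}
\]
\end{assumption}

\begin{definition}[Expected Regret]
A learner whose search opens $\calP_t$ in round $t$ has
\[
\Regret(T)=\E\Big[\sum_{t=1}^T\big(\cost_t(\calP_t)-\cost_t(\calP_t^*)\big)\Big],
\]
where $\cost_t$ and $\calP_t^*=\calP(\bm\s_t^*)$ are evaluated on the values of round $t$.
\end{definition}

As is implicit in \citet{ACGPT}, per-round costs and differences of losses are taken to be integrable, so that expected regrets can be computed round by round.

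\section{Reduction to Online Regression}

We first recall the regression problem and the algorithm of \citet{ACGPT}.

\begin{definition}[Linear-Quadratic Online Regression]\label{def:reg}
For $c>0$, let
\[
H_c(z)=\tfrac12\relu(z)^2-cz .
\]
In round $t$ an oracle proposes $\bm w_t$, and an adversary then picks a pair $(\bm x_t,y_t)$. The oracle may pay a fee $a\ge0$ to see the pair. If it pays $k$ times in $T$ rounds, its regret is
\[
\sum_{t=1}^T H_c\big(h(\bm w_t,\bm x_t)-y_t\big)-\inf_{\bm w\in W}\sum_{t=1}^T H_c\big(h(\bm w,\bm x_t)-y_t\big)+ak .
\]
\end{definition}

Algorithm~\ref{alg:cpb} keeps one oracle per box. The fee for box $i$ is $0$ under full information and $c_i$ in the bandit setting. Let $\Fees(T)\ge0$ be the expected total fee of the $n$ oracles. It bounds the expected cost of all boxes opened solely for feedback.

\begin{algorithm}[ht]
\caption{The reduction of \citet{ACGPT}.}\label{alg:cpb}
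\KwIn{an oracle $\mathcal O_i$ with loss $H_{c_i}$ for each $i\in\boxes$}
\For{$t=1,\dots,T$}{
Take $\bm w_{t,i}$ from $\mathcal O_i$ and set $\s_{t,i}=h(\bm w_{t,i},\bm x_{t,i})$, for all $i\in\boxes$\;
Search with Weitzman's algorithm, opening $\calP_t=\calP(\bm\s_t)$\;
Pass $(\bm x_{t,i},v_{t,i})$ to each $\mathcal O_i$ that asks for it\;
}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:real} holds and that each oracle has expected regret at most $r(T)\ge0$. Then, in either feedback model, Algorithm~\ref{alg:cpb} satisfies
\[
\Regret(T)\le n\sqrt{2\,T\,r(T)}\le 2n\sqrt{T\,r(T)} .
\]
If $r(T)\le T$, then also $\Regret(T)+\Fees(T)\le\frac32\,n\sqrt{T\,r(T)}$.
\end{theorem}

\paragraph{Remark.}
The first assertion is the main theorem of \citet{ACGPT}. They state the constant $2$, although their calculation also gives $\sqrt2$. Their proof bounds the cost of the searches, and the second assertion adds the cost of feedback. For that addition some restriction on $r(T)$ is necessary (Appendix~\ref{app:fees}).

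\subsection{Weitzman's Algorithm on Fixed Values}\label{sec:fixed}

If box $i$ were priced at $\relu(\s_i-v_i)$, the set $\calP(\bm\s)$ would be optimal even in hindsight. This is the amortization of \citet{KWW16}, and it involves no probability.

\begin{lemma}\label{lem:fixed}
Let $\bm\s,\bm v\in\reals^n$ and $\calP=\calP(\bm\s)$. For every nonempty $\calS\subseteq\boxes$,
\[
\min_{i\in\calP}v_i+\sum_{i\in\calP}\relu(\s_i-v_i)\;\le\;\min_{i\in\calS}v_i+\sum_{i\in\calS}\relu(\s_i-v_i).
\]
\end{lemma}

\begin{proof}
Let $j$ have the least value in $\calS$. The right side is at least $v_j+\relu(\s_j-v_j)=\max\{v_j,\s_j\}$.

If every opened box has $v_i\ge\s_i$, the left side is $\min_{i\in\calP}v_i$. This is at most $v_j$ if $j$ was opened, and below $\s_j$ if it was not.

If an opened box $k$ has $v_k<\s_k$, then it is the last one opened, and each earlier box $i$ has $v_i\ge\s_k\ge\s_i$. So the left side is $v_k+(\s_k-v_k)=\s_k$. This is at most $v_j$ if $j$ precedes $k$, and at most $\s_j$ otherwise.
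\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
Fix $\eta>0$ and a round $t$. Condition on everything that precedes the draw of its values, and drop the subscript $t$. The loss of predicting $s$ for box $i$ is $\ell_i(s)=H_{c_i}(s-v_i)$, with derivative $\ell_i'(s)=\relu(s-v_i)-c_i$. Define the step
\[
u_i=\eta\,\big(\bm 1[i\in\calP]-\bm 1[i\in\calP^*]\big).
\]
Substituting $\relu(\s_i-v_i)=c_i+\ell_i'(\s_i)$ in Lemma~\ref{lem:fixed}, with $\calS=\calP^*$, gives
\begin{equation}\label{eq:slope}
\eta\,\big(\cost(\calP)-\cost(\calP^*)\big)\le-\sum_{i\in\boxes}u_i\,\ell_i'(\s_i).
\end{equation}
Since $\ell_i'$ is nondecreasing and $1$-Lipschitz, and $|u_i|\le\eta$, the tangents at $\s_i^*$ and $\s_i$ give
\[
\ell_i(\s_i^*)+(\s_i+u_i-\s_i^*)\,\ell_i'(\s_i^*)
\;\le\;\ell_i(\s_i+u_i)\;\le\;
\ell_i(\s_i)+u_i\,\ell_i'(\s_i)+\frac{\eta^2}{2}.
\]
The product on the left has mean zero, because $u_i$ is independent of $v_i$ by \eqref{eq:blind}, and $\E[\ell_i'(\s_i^*)]=0$ by Assumption~\ref{ass:real}. Together with \eqref{eq:slope}, this yields
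\[
\eta\,\E\big[\cost(\calP)-\cost(\calP^*)\big]\le\sum_{i\in\boxes}\E\big[\ell_i(\s_i)-\ell_i(\s_i^*)\big]+\frac{n\eta^2}{2}.
\]
Now remove the conditioning, sum over the rounds, and apply the guarantee of each $\mathcal O_i$ against the parameter $\bm w_i^*$. We obtain
\[
\eta\Regret(T)+\Fees(T)\le n\,r(T)+\frac{nT\eta^2}{2}.
\]
Taking $\eta=\sqrt{2r(T)/T}$ proves the first assertion, and taking $\eta=\sqrt{r(T)/T}\le1$ proves the second. If $r(T)=0$, divide by $\eta$ and let $\eta\to0$ instead.
\end{proof}

\paragraph{Remark.}
\citet{ACGPT} also allow adversarial costs $c_{t,i}$ that are announced with the contexts, the oracle's loss in round $t$ being $H_{c_{t,i}}$. The proof treats each round separately, so it covers this case unchanged.

\section{Linear Contextual Pandora's Box}

The applications follow as before. Let $h(\bm w,\bm x)=\bm w^\top\bm x$, with $\|\bm w\|_2\le M$, $\|\bm x\|_2\le1$ and nonnegative values. \citet[Section~4]{ACGPT} construct oracles for Definition~\ref{def:reg} with $r(T)=O(\sqrt T)$ when $a=0$ and $r(T)=O(T^{2/3})$ when $a=c$, where the constants depend on $M$ and $c$. With these oracles, Theorem~\ref{thm:main} recovers their regret bounds of $O(nT^{3/4})$ under full information and $O(nT^{5/6})$ in the bandit setting. As $r(T)\le T$ for large $T$, the latter rate holds with the cost of feedback included.

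\section{Conclusion and Further Directions}

The reduction holds because a search that beats the learner points to a descent direction for the regression loss. The proof uses only two facts about the benchmark: it opens at least one box, and it decides on each box without seeing that box's value. The same bound therefore holds against every such policy, and this is why Weitzman's theorem was never needed. Likewise, the form of the search objective enters only through Lemma~\ref{lem:fixed}. It would be interesting to find a matching loss and descent direction when each box is inspected in several stages.

\begin{thebibliography}{10}

\bibitem[Atsidakou et~al.(2024)]{ACGPT}
A.~Atsidakou, C.~Caramanis, E.~Gergatsouli, O.~Papadigenopoulos, and C.~Tzamos.
\newblock Contextual Pandora's Box.
\newblock In \emph{AAAI}, 2024. arXiv:2205.13114.

\bibitem[Belloni et~al.(2026)]{BCW26}
A.~Belloni, Y.~Chen, and Y.~Wei.
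\newblock Online Pandora's Box for contextual LLM cascading.
\newblock arXiv:2606.07392, 2026.

\bibitem[Beyhaghi and Cai(2023)]{BC23}
H.~Beyhaghi and L.~Cai.
\newblock Recent developments in Pandora's Box problem: Variants and applications.
\newblock arXiv:2308.12242, 2023.

\bibitem[B{\l}asiok et~al.(2023)]{BGHN23}
J.~B{\l}asiok, P.~Gopalan, L.~Hu, and P.~Nakkiran.
\newblock When does optimizing a proper loss yield calibration?
\newblock In \emph{NeurIPS}, 2023. arXiv:2305.18764.

\bibitem[Foster and Rakhlin(2020)]{FR20}
D.~J. Foster and A.~Rakhlin.
\newblock Beyond UCB: Optimal and efficient contextual bandits with regression oracles.
\newblock In \emph{ICML}, 2020.

\bibitem[Kleinberg et~al.(2016)]{KWW16}
R.~Kleinberg, B.~Waggoner, and E.~G. Weyl.
\newblock Descending price optimally coordinates search.
\newblock In \emph{EC}, 2016. arXiv:1603.07682.

\bibitem[Liu et~al.(2025)]{LCWLR25}
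J.~Liu, Z.~Chen, K.~Wang, H.~Luo, and L.~J. Ratliff.
\newblock Improved regret and contextual linear extension for Pandora's Box and prophet inequality.
\newblock In \emph{NeurIPS}, 2025. arXiv:2505.18828.

\bibitem[Nesterov(2004)]{Nes04}
Y.~Nesterov.
\newblock \emph{Introductory Lectures on Convex Optimization: A Basic Course}.
\newblock Kluwer, 2004.

\bibitem[Weber(1992)]{Web92}
R.~Weber.
\newblock On the Gittins index for multiarmed bandits.
\newblock \emph{Annals of Applied Probability}, 2(4):1024--1033, 1992.

\bibitem[Weitzman(1979)]{Weit1979}
M.~L. Weitzman.
\newblock Optimal search for the best alternative.
\newblock \emph{Econometrica}, 47(3):641--654, 1979.

\end{thebibliography}

\appendix
\section{Appendix}
\subsection{Discussion on the Cost of Feedback}\label{app:fees}

The second assertion of Theorem~\ref{thm:main} cannot hold for all $r(T)$, even with a larger absolute constant. In the bandit setting, take $n\ge2$ boxes, each with cost $c$ and value identically $0$. Let $h\equiv c$, so that Assumption~\ref{ass:real} holds. An oracle that asks for feedback in every round has regret exactly $r(T)=cT$ on every sequence. The learner and the benchmark both stop after one box, and the learner then opens the other $n-1$ boxes for feedback. Over $T$ rounds this costs
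\[
(n-1)\,cT=(n-1)\sqrt c\,\sqrt{T\,r(T)},
\]
and $c$ can be arbitrarily large.

\end{document}
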